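\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uP}{\mathrm{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Norm Thresholds for the Order of Convergence\\ of Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

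\begin{abstract}
We determine how fast residual networks with $N$ neurons and arbitrary depth can
approximate a smooth function when their weighted path norm is at most $Q$. For
every smooth non-affine target, in every dimension, the optimal order in $N$ is
$2\log_5Q-\log_5\log Q+O(1)$. The base is $5$, although the norm charges a factor
$3$ per nonlinearity. In one dimension, for targets vanishing to second order at
the origin, the order is quantized. It jumps to $2k$ exactly when $Q$ passes
$\Lambda_k$ times the Barron norm. The universal constants $\Lambda_k$ begin with
$3,21,111,651,3891$ and grow like $\sqrt k\,5^k$. The same multiples of the Barron
norm suffice in every dimension. The construction and the lower bound come from the
primal and dual sides of one finite-dimensional convex problem. As applications, we
obtain a priori risk estimates at the Monte Carlo rate with $n^\tau$ neurons for any
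$\tau>0$, and the limiting norm of the regularized estimator in one dimension.
\end{abstract}

\section{Introduction}

E, Ma and Wang~\cite{EMW} introduced the \emph{weighted path norm} of a residual
network, which multiplies the weight of a path by $3$ for each nonlinearity on it.
They showed that this norm controls the estimation error at any depth. Their a
priori estimate then follows from a comparison network that has both small error and
bounded norm. That network is a two-layer network distributed over the residual
blocks. Its $L^2$ error is $O(N^{-1/2})$ with $N$ neurons, and none of its paths
crosses two nonlinearities.

For smooth targets, composing nonlinearities gives much faster convergence.
Yarotsky~\cite{Yar} approximates $x^2$ with an error exponentially small in $N$, and
E and Wang~\cite{EW} obtain exponential-type rates for analytic functions. These
results come with no uniform bound on the weighted path norm. We ask how far the two
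properties are compatible: \emph{which order of convergence does a given weighted
path norm allow?}

A network with $k$ hidden layers converges with order at most $2k$~\cite{Yar}, and a
path through $k$ nonlinearities is charged $3^k$. One might therefore expect order
$2k$ to cost about $3^k$. The true cost is of order $\sqrt k\,5^k$. Informally, the
new kinks made by a ReLU are all convex, and in an oscillating function they are
balanced by concave kinks that stay in place. Only half of the kink mass can thus
move to a finer grid in one layer. If each refinement multiplies the value of a kink
by $\rho$, then $(1+\rho)/2=3$, so $\rho=5$. We turn this accounting into a convex
problem and show that its value is exactly the norm required.

Section~\ref{sec:setup} states the results and the three steps of the argument,
which are proved in Section~\ref{sec:proof}. Section~\ref{sec:compare} discusses
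earlier work, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Notations}
We write $\Omega=[0,1]^d$ and $\sigma(x)=x_+=\max\{x,0\}$. An affine function
$\ell(x)=w\cdot x+b$ has norm $\|\ell\|=\|w\|_1+|b|$. The total variation of a
measure $\mu$ is $|\mu|$. The variable $X_q$ is binomial with $q$ trials and success
probability $1/2$.

\section{Setup and main results}\label{sec:setup}

\subsection{Setup}

We use the architecture of~\cite{EMW}, with a constant coordinate appended to the
input:
\[
h_0=V(x,1),\qquad h_l=h_{l-1}+U_l\sigma(W_lh_{l-1})\quad(1\le l\le L),\qquad
f(x;\theta)=u^\intercal h_L .
\]
Here $h_l\in\R^D$ and each block has $m$ neurons, so there are $Lm$ neurons in all.
The weighted path norm is
\[
\|\theta\|_\uP=\big\||u|^\intercal(I+3|U_L||W_L|)\cdots(I+3|U_1||W_1|)|V|\big\|_1,
\]
with absolute values taken entrywise. We study
\[
\cE_p(f^*;N,Q)=\inf\big\{\|f(\cdot;\theta)-f^*\|_{L^p(\Omega)}:\ Lm\le N,\
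\|\theta\|_\uP\le Q\big\},
\]
with no other restriction on $L$, $m$ or $D$.

\subsection{Function space and norms}

It is convenient to list the neurons in order and write
\begin{equation}\label{eq:circuit}
g_i=\sigma(z_i),\qquad z_i=\ell_i+\sum_{j<i}w_{ij}g_j,\qquad f=\ell+\sum_jw_jg_j,
\end{equation}
with $\ell_i,\ell$ affine. For such expressions define
\[
\Big\|\ell+\sum_jw_jg_j\Big\|_\uP=\|\ell\|+\sum_j|w_j|\,\|g_j\|_\uP,\qquad
\|g_i\|_\uP=3\|z_i\|_\uP .
\]
Expanding the matrix product shows that every residual network has the
form~\eqref{eq:circuit} with $\|f\|_\uP\le\|\theta\|_\uP$. Conversely, give each of
the $N$ neurons in~\eqref{eq:circuit} its own coordinate of $h_l$. This yields a
residual network with $m=1$, $L=N$, $D=N+d+1$ and the same norm. We may therefore
work with~\eqref{eq:circuit}. Substituting networks $u_i$ for the inputs multiplies
the norm by at most $\max\{1,\max_i\|u_i\|_\uP\}$.

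The \emph{Barron norm} $\|f\|_\cB$, normalized as in~\cite{EMWu}, is the infimum of
$|\mu|$ over signed measures on $\{\ell:\|\ell\|=1\}$ such that
$f=\int\sigma(\ell)\,d\mu(\ell)$ on $\Omega$. It is finite for
$f\in C^\infty(\Omega)$; see~\cite{KB}.

\subsection{Main theorem}

\begin{theorem}[Norm thresholds]\label{thm:main}
There are universal constants $\Lambda_k$ with
\begin{equation}\label{eq:values}
(\Lambda_1,\dots,\Lambda_5)=(3,\,21,\,111,\,651,\,3891),\qquad
\Lambda_k\asymp\sqrt k\,5^k,
\end{equation}
such that the following hold for all $d,k\ge1$, all $1\le p\le\infty$ and every
non-affine $f^*\in C^\infty(\Omega)$.
\begin{enumerate}
\item If $Q>\Lambda_k\|f^*\|_\cB$, then $\cE_p(f^*;N,Q)=O(N^{-2k})$.
\item If $Q<\Lambda_{k+1}\,c(f^*)$, then
$\liminf_{N\to\infty}N^{2k}\cE_p(f^*;N,Q)>0$. Here $c(f^*)>0$ depends only on $f^*$.
\item If $d=1$ and $f^*(0)=(f^*)'(0)=0$, one can take
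$c(f^*)=\|f^*\|_\cB=\int_0^1(1+x)|(f^*)''|\,dx$. Hence
\[
\cE_p(f^*;N,Q)\asymp N^{-2k}\qquad\text{whenever}\qquad
\Lambda_k<Q/\|f^*\|_\cB<\Lambda_{k+1}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item By parts 1 and 2, the supremum of the attainable orders is
$2\log_5Q-\log_5\log Q+O(1)$ as $Q\to\infty$. By part 3, the dimension-free constant
$\Lambda_k$ in part 1 is the best possible for every $k$.
\item For $f^*(x)=x^2$ the order is $2$ when $9<Q<63$, it is $4$ when $63<Q<333$, and
it is $6$ when $333<Q<1953$.
\item The constant in $O(N^{-2k})$ depends on $f^*,d,k$ and $Q$. We do not claim
that it is dimension-free.
\end{enumerate}
\end{remark}

The leading term of the lower bound persists when $Q$ grows with $N$.

\begin{theorem}[Growing norms]\label{thm:uniform}
For every non-affine $f^*\in C^2(\Omega)$ there are $c,C>0$ such that, for all $N$
and $Q$,
\[
\cE_1(f^*;N,Q)\ge c\,(4N+1)^{-2\log_5(1+CQ)} .
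\]
\end{theorem}

\subsection{Application to the regularized model}

Let $f^*:\Omega\to[0,1]$ be observed at $n$ independent points with law $\pi$. As
in~\cite{EMW}, $\cL$ and $\hat\cL$ denote the population and empirical squared
errors of the network output truncated to $[0,1]$. Put
$\chi=3\sqrt{2\log(2d+2)}$, fix $\lambda\ge4+2/\chi$, and let $\hat\theta$ be a
minimizer of $\hat\cL(\theta)+\lambda\chi\|\theta\|_\uP/\sqrt n$.

\begin{theorem}[A priori estimate for small networks]\label{thm:apriori}
Let $f^*\in C^\infty(\Omega)$, $\tau>1/(8k)$, $m=1$, $L=\lceil n^\tau\rceil$ and
$D=L+d+1$. For all large $n$ and all $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:apriori}
\cL(\hat\theta)\le\big(\Lambda_k\|f^*\|_\cB+2\big)\frac{(4+\lambda)\chi+2}{\sqrt n}
+4\sqrt{\frac{2\log(14/\delta)}n}.
\end{equation}
Suppose also that $(k-1)\tau<1/8$, that $d=1$ and $\pi$ is uniform, that
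$f^*(0)=(f^*)'(0)=0$, and that $0<f^*<1$ on $(0,1)$. Then
$\|\hat\theta\|_\uP\to\Lambda_k\|f^*\|_\cB$ in probability.
\end{theorem}

\subsection{Proof sketch}

The constants $\Lambda_k$ are defined by the following convex problem.

\begin{definition}\label{def:C}
Let $k\ge2$ and $T=k-1$. A \emph{state} is a triple $\xi=(\alpha,\beta,\gamma)$ of
vectors in $\R^T$ with $0\le\beta_t,\gamma_t\le\alpha_t$. Let $\cK$ be the convex
cone generated by the nonnegative triples and by $(e_t-e_{t+1},e_t,e_t)$ for $t<T$,
where the $e_t$ are the unit vectors. Let $\cC$ be the pointwise supremum of all
sublinear functions $F$ from states to $[0,\infty]$ that satisfy
\begin{itemize}
\item[(R1)] $F(e_1,0,0)\le6$;
\item[(R2)] $F(\alpha,\beta,\gamma)=F(\alpha,\gamma,\beta)$;
\item[(R3)] $F(\alpha,\alpha,\gamma)\le3F(\alpha,0,\gamma)$;
\item[(R4)] $F(\xi)\le F(\xi')$ whenever $\xi'-\xi\in\cK$.
\end{itemize}
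Then $\cC$ is itself sublinear and satisfies these rules. Set $\Lambda_1=3$ and
$\Lambda_k=3+\cC(\one,\one,0)$, where $\one=(1,\dots,1)$.
\end{definition}

To interpret a state, think of a function oscillating at scale $N^{-t}$, whose convex
and concave kinks each have mass $\alpha_t$. Of these masses, $\beta_t$ and
$\gamma_t$ may be spread over the finer scale $N^{-t-1}$. The four rules describe the
first layer, a change of sign, a ReLU layer, and the regrouping of fine kinks of
opposite signs into a finer oscillation.

The first step is to estimate the value of the problem.

\begin{theorem}\label{thm:values}
The constants of Definition~\ref{def:C} satisfy~\eqref{eq:values}.
\end{theorem}

The second step is to realize each rule by networks. Let $Q_k(f)$ be the infimum of
the $Q$ for which $\cE_\infty(f;N,Q)=O(N^{-2k})$. It is subadditive and absolutely
homogeneous in $f$.

\begin{theorem}\label{thm:upper}
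For $f\in C^\infty(\Omega)$ we have $Q_k(f)\le\Lambda_k\|f\|_\cB$.
\end{theorem}

The third step is to show that no network does better. A dual solution of the convex
problem gives a test function for the second derivative, which we propagate from the
output back to the input.

\begin{theorem}\label{thm:lower}
Let $I\subset[0,1]$ be a closed interval and $f^*\in C^2(I)$. Along a sequence
$N\to\infty$, let $f_N$ be networks with at most $N$ neurons and
$\|f_N-f^*\|_{L^1(I)}=o(N^{-2(k-1)})$. Then
\[
\liminf\|f_N\|_\uP\ge\Lambda_k\int_I(1+x)|(f^*)''|\,dx .
\]
\end{theorem}

\section{Proof}\label{sec:proof}

\subsection{The convex problem}

Write linear functionals as $v(\xi)=\sum_t(a_t\alpha_t+b_t\beta_t+c_t\gamma_t)$. Such
a $v$ is nonnegative on $\cK$ exactly when
\begin{equation}\label{eq:consistent}
a_t,b_t,c_t\ge0\quad(t\le T),\qquad a_{t+1}\le a_t+b_t+c_t\quad(t<T).
\end{equation}
Also, $v(\alpha,\alpha,\gamma)\le v'(\alpha,0,\gamma)$ for all
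$0\le\gamma\le\alpha$ exactly when
\begin{equation}\label{eq:step}
a'_t\ge a_t+b_t,\qquad a'_t+c'_t\ge a_t+b_t+c_t\qquad(t\le T).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
By (R2), (R3) and sublinearity,
$\cC(\alpha,\alpha/2,\alpha/2)\le3\cC(\alpha,0,0)$. By (R4), it follows that
$\cC(\alpha',0,0)\le3\cC(\alpha,0,0)$, where $\alpha'_t=(\alpha_t+\alpha_{t-1})/2$
and $\alpha_0=0$. Starting from (R1) and iterating,
\begin{equation}\label{eq:binomial}
\cC(\alpha,0,0)\le6\cdot3^q\qquad\text{for }\alpha_t=\Pr\{X_q=t-1\}.
\end{equation}
Stirling's formula gives
\[
B_j:=\max_q6^{-q}\binom qj
=5^{-j}\max_{q\ge j}\binom qj\Big(\frac56\Big)^j\Big(\frac16\Big)^{q-j}
\asymp\frac{5^{-j}}{\sqrt{j+1}} .
\]
From~\eqref{eq:binomial} we get $\cC(e_t,0,0)\le6/B_{t-1}$. Since
$\cC(\alpha,\alpha,\alpha)\le9\cC(\alpha,0,0)$, the function $\cC$ is finite. Taking
$q=k-2$ in~\eqref{eq:binomial} also gives $\cC(\one,0,0)\le6^{k-1}$. By (R3),
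\begin{equation}\label{eq:Lup}
\Lambda_k-3\le\min\Big\{3\cdot6^{k-1},\ 18\sum_{j=0}^{k-2}B_j^{-1}\Big\}.
\end{equation}

For the lower bound put $r=k-2$, $s_q=\E(X_q-r+1)_+$ and
$\Gamma=18\min_{q\ge r}3^q/s_q$. For $q\ge0$ define $v_q$ by
\[
a_t=\Gamma\,\E(t+X_q-T+1)_+,\qquad b_t=c_t=\tfrac12(a_{t+1}-a_t)\quad(t<T),\qquad
b_T=c_T=0 .
\]
Each $v_q$ satisfies~\eqref{eq:consistent}. The formula for $a_t$ is convex in
$t\in\mathbb Z$, and increasing $q$ by one replaces $a_t$ by $(a_t+a_{t+1})/2$. Thus
the pair $(v_q,v_{q+1})$ satisfies~\eqref{eq:step}. Moreover
$v_0(\xi)\ge\Gamma\alpha_T$, and $v_q(e_1,0,0)=\Gamma s_q\le6\cdot3^{q+1}$. Hence
\[
F(\xi)=\max\Big\{\Gamma\beta_T,\ \Gamma\gamma_T,\ \sup_q3^{-q-1}v_q(\xi)\Big\}
\]
satisfies (R1)--(R4), and so $\Lambda_k\ge3+\Gamma$.

We have $3^{-q}s_q\le\sum_{j\ge r}(j-r+1)B_j=O(B_r)$. Together with~\eqref{eq:Lup},
this proves $\Lambda_k\asymp\sqrt k\,5^k$. If $r\le3$ and $q\ge r$, then
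$\Pr\{X_q=r-1\}\le3\Pr\{X_q=r\}$, so
\[
s_{q+1}-s_q=\tfrac12\Pr\{X_q\ge r-1\}\le2s_q .
\]
The minimum defining $\Gamma$ is then attained at $q=r$. This gives
$\Gamma=3\cdot6^{k-1}$, which matches~\eqref{eq:Lup} for $2\le k\le5$.
\end{proof}

Call $v$ a \emph{price} if it satisfies~\eqref{eq:consistent} and $v\le\cC$ on
states. The prices form a compact convex set $\mathcal V$, which is invariant under
exchanging $b$ and $c$.

\begin{lemma}\label{lem:dual}
For every state, $\cC(\xi)=\max_{v\in\mathcal V}v(\xi)$. For every $v\in\mathcal V$
there is $v'\in3\mathcal V$ satisfying~\eqref{eq:step}.
\end{lemma}

\begin{proof}
The function $\xi\mapsto\inf\{\cC(\xi'):\xi'\text{ a state},\ \xi'-\xi\in\cK\}$ is a
finite sublinear extension of $\cC$ to $\R^{3T}$ that vanishes on $-\cK$. Its linear
minorants are therefore prices, and the first claim follows from the Hahn--Banach
theorem. By this claim and (R3), for each $0\le\gamma\le\alpha$ with
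$\sum_t\alpha_t=1$,
\[
\max_{v'\in3\mathcal V}\big[v'(\alpha,0,\gamma)-v(\alpha,\alpha,\gamma)\big]\ge0 .
\]
By the minimax theorem, a single $v'$ works for all such $(\alpha,\gamma)$.
\end{proof}

\subsection{Approximation error}

We build networks on $\R$, indexed by a large integer $M$. Their first-layer neurons
are $\sigma(x-y)$ with $y\in[-o(1),1+o(1)]$, and they contain no other affine terms.
For now each first-layer neuron is assigned norm $3$. The biases are accounted for at
the end.

For a finitely supported signed measure $\mu$ let
$[\mu](x)=\int\sigma(x-y)\,d\mu(y)$. If $\mu$ depends on $M$, let $\cost(\mu)$ be the
infimum of the $Q$ with the following property: for all large multiples $M$ of some
fixed integer, $[\mu]$ is computed exactly by such a network with $O(M)$ neurons and
norm at most $Q$. The cost is subadditive and absolutely homogeneous.

Put $h_t=M^{-t}$. Given a fixed integer $A\ge1$ and $y=y(M)=O(h_1)$, the \emph{comb}
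$\kappa_t^A(y)$ of level $t$, spacing $A$ and origin $y$ is the law of
\[
y+A\sum_{s=1}^tU_sh_s,\qquad U_s\text{ independent and uniform on }\{0,\dots,M/A-1\}.
\]
Dividing each $U_s$ by a fixed integer $K$ with remainder $J_s$ gives the
\emph{thinning} identity
\begin{equation}\label{eq:thin}
\kappa_t^A(y)=\E_J\,\kappa_t^{AK}\Big(y+A\sum_{s\le t}J_sh_s\Big),\qquad
J_s\text{ independent and uniform on }\{0,\dots,K-1\}.
\end{equation}

\begin{lemma}\label{lem:comb}
Every comb of level $t$ has cost at most $C_t=3\cdot29^{t-1}$. For $s\le t$ and a
fixed integer $j$, the measure $\kappa_t^A(y+jAh_s)-\kappa_t^A(y)$ has cost $0$.
\end{lemma}

\begin{proof}
The bound is clear for $t=1$. To pass to level $t+1$, we may assume $A\ge6$
by~\eqref{eq:thin}. For $b\in[0,1]$ let $Z_b$ interpolate the values $0,b+1,b-2,0$
linearly at $-2,-1,2,3$, and vanish elsewhere. Then $|Z_b''|=8$ and
\[
\sigma(Z_b)''=\delta_b+(b+1)\delta_{-2}-(b+2)\delta_{-1}.
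\]
The function $z_b=\kappa_t^A(y)*\big(h_tZ_b(\cdot/h_t)\big)$ is a linear combination
of the networks for four level-$t$ combs, and these do not depend on $b$. The
translates of $Z_b$ in $z_b$ have disjoint supports, so $\sigma$ acts on each
separately. Average $\sigma(z_b)$ over $b\in\{0,A/M,\dots,1-A/M\}$ and remove the two
unwanted level-$t$ combs. The result is $[\kappa_{t+1}^A(y)]$, at cost at most
$(3\cdot8+5)C_t$.

For the second claim apply~\eqref{eq:thin} to both combs. All but a fraction $|j|/K$
of the terms cancel, so the cost is at most $2C_t|j|/K$ for every large $K$.
\end{proof}

A \emph{configuration} is a finite list of combs with a common spacing and real
weights independent of $M$, divided into groups $1,\dots,T$ as follows.
\begin{itemize}
\item A comb in group $t$ has level $t$ (\emph{coarse}) or level $t+1$
(\emph{fine}).
\item For a common base point $y_*(M)=O(h_1)$, the origins in group $t$ are
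$y_*+O(h_t)$.
\end{itemize}
It has \emph{type} $(\alpha,\beta,\gamma)$ if, in each group $t$, the positive and
negative weights have the same total size, at most $\alpha_t$, of which the fine
combs carry at most $\beta_t$ and $\gamma_t$ respectively. We may split a weight into
several parts, or pad a group with two cancelling coarse combs, without changing the
measure. Let $F(\xi)$ be the supremum of the costs of configurations of type $\xi$.

\begin{lemma}\label{lem:rules}
This $F$ is sublinear and satisfies (R1)--(R4). Hence $F\le\cC$.
\end{lemma}

\begin{proof}
Homogeneity, (R1) and (R2) are immediate. A configuration of type $\xi+\xi'$, padded
to full weight, splits into configurations of types $\xi$ and $\xi'$: distribute the
fine weights first and fill up with coarse ones. This gives subadditivity.

For (R4), suppose that $\xi'\ge\xi+\sum_{t<T}\eta_t(e_t-e_{t+1},e_t,e_t)$
coordinatewise, with $\eta_t\ge0$ and $\eta_0=\eta_T=0$. Given a configuration of
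type $\xi$, pad group $t$ to weight $\alpha'_t-\eta_t+\eta_{t-1}\ge\alpha_t$. Since
$\beta_t+\eta_t\le\alpha'_t$ and $\gamma_t+\eta_t\le\alpha'_t$, the group now has
coarse weight at least $\eta_{t-1}$ of each sign. Move that amount to group $t-1$,
where it counts as fine. The same measure now has type $\xi'$.

For (R3), take a configuration of type $(\alpha,\alpha,\gamma)$. Split it into pairs
$w_j(\kappa_j^+-\kappa_j^-)$, $1\le j\le j_0$, with $w_j>0$ and both combs in the
same group $t(j)$. We first separate the pairs in space.

A comb in group $t$ is the convolution of $\kappa_t^A(y_*)$ with a probability
measure, which we call its local part. In units of $h_t$, all local parts lie in
$[-R+1,R-1]$ for some fixed multiple $R$ of $A$. Let $W\ge20R$ be another multiple of
$A$. By Lemma~\ref{lem:comb}, translating $\kappa_j^-$ by $jWh_{t(j)}$ and
$\kappa_j^+$ by $(jW+3R)h_{t(j)}$ does not change the cost. Next
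apply~\eqref{eq:thin} to all combs, with the same $J$ and with $AK\ge(j_0+1)W$. It
suffices to bound the cost for each value of $J$. Rename $AK$ as $A$, and add the
shift in~\eqref{eq:thin} for $t=T$ to the base point. The new local parts lie within
$o(1)$ of the old supports.

Thus, in units of $h_{t(j)}$ and with the origin moved to $jW$, pair $j$ has local
parts $\rho_j^-$ on $[-R,R]$ and $\rho_j^+$ on $[2R,4R]$. Write
$\rho_j^+=\frac AM\sum_{i=1}^{M/A}\delta_{b_{ij}}$, repeating the single atom if
$\kappa_j^+$ is coarse. Define
\[
Z_{ij}(x)=b_{ij}-\int\max\{x,y\}\,d\rho_j^-(y)\qquad(-R\le x\le5R).
\]
Let $Z_{ij}$ vanish outside $(-W/2,W/2)$, and interpolate linearly on the two
remaining intervals. The only sign change of $Z_{ij}$ is at $b_{ij}$, where its slope
is $-1$. Therefore
\[
Z_{ij}''=\delta_{5R}-\rho_j^-+\varepsilon_{ij},\qquad
\sigma(Z_{ij})''=\delta_{b_{ij}}-\rho_j^-+\varepsilon'_{ij},
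\]
where $\varepsilon_{ij},\varepsilon'_{ij}$ are supported on $\{-W/2,-R,5R,W/2\}$ and
have total variation $O(R/W)$. Set
\[
z_i=\sum_jw_j\,\kappa^A_{t(j)}(y_*)*\big(h_{t(j)}Z_{ij}(\cdot/h_{t(j)}-jW)\big).
\]
The translates in this sum have supports with disjoint interiors. Indeed, the atoms
$y$ of $\kappa_t^A(y_*)$ are at least $Ah_t$ apart. Near such an atom, pair $j$ of
group $t$ occupies $y+h_t[jW-W/2,jW+W/2]$, while all later groups lie in
$y+h_t[0,2]$ for large $M$.

So $\sigma$ acts termwise. The average of the $M/A$ neurons $\sigma(z_i)$ then
computes the given configuration, up to a fixed number of combs with coefficients
$O(R/W)$. Up to such combs, every $z_i$ computes one and the same configuration, in
which each $\kappa_j^+$ has been replaced by a coarse comb. That configuration has
type $(\alpha,0,\gamma)$. All the subnetworks are shared among the $z_i$, so there
are $O(M)$ neurons. Since the constants in Lemma~\ref{lem:comb} do not depend on the
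spacing, the cost is at most $3F(\alpha,0,\gamma)+O(R/W)$. Let $W\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\kappa_t=\kappa_t^1(h_k/2)$. The sum $\sum_{t<k}(\kappa_{t+1}-\kappa_t)$ is a
configuration of type $(\one,\one,0)$, so $\cost(\kappa_k)\le\Lambda_k$. The measure
$\kappa_k$ is the midpoint rule on $[0,1]$ with $M^k$ nodes. Hence $[\kappa_k]$ is
within $M^{-2k}$ of $\int_0^1\sigma(x-u)\,du$ on all of $\R$.

Now rescale to an interval $[a,b]$ and substitute $w\cdot x$ with $\|w\|_1=1$. By
homogeneity the first-layer neurons become $\sigma(w\cdot x-u)$, which have norm
$3(1+|u|)$. Thus
\begin{equation}\label{eq:ridge}
Q_k\Big(\int_a^b\sigma(w\cdot x-u)\,du\Big)\le\Lambda_k(b-a)\max_{u\in[a,b]}(1+|u|).
\end{equation}
Appendix~\ref{app} passes from these functions to all smooth $f$ with no loss in the
constant.
\end{proof}

\subsection{Test functions}

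Consider a network on $[0,1]$. For an expression $z=\ell+\sum_jw_j\sigma(z_j)$ let
$\mu_0(z)=|\ell'|$ and $\mu_{p+1}(z)=\sum_j|w_j|\mu_p(z_j)$. Then
\[
\|z\|_*:=\sum_p3^p\mu_p(z)\le\|z\|_\uP .
\]
Extend any continuous piecewise affine $u$ by constants outside $[0,1]$, and let
$u''$ be the second derivative of the extension. This is a finitely supported measure
of total mass zero. For an arbitrary function $\psi:[0,1]\to\R$ put
$\ip\psi u=\int\psi\,du''$. In particular $\ip\psi\ell=\ell'\,(\psi(0)-\psi(1))$ for
affine $\ell$.

The \emph{bumps} of a neuron $g=\sigma(z)$ are the components of the closure of
$\{z>0\}$. The complementary intervals are its \emph{gaps}. The \emph{neighbors} of a
point are the bump containing it or, if there is none, the bumps adjacent to its gap.
To \emph{fill} a function defined on the bumps, interpolate it linearly across the
inner gaps and extend it by constants across the outer ones. If there are no bumps,
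take the zero function. We use two facts.
\begin{itemize}
\item[(A)] We have $\ip\psi g=\sum_J\ip\psi{g\one_J}$, summed over bumps, and the
term of $J$ depends only on $\psi|_J$. That term is unchanged by adding a constant to
$\psi$, or an affine function if $J\subset(0,1)$. It does not decrease if $\psi$ is
raised at an endpoint of $J$ lying in $(0,1)$, because $g''\ge0$ there.
\item[(B)] If $\psi$ is filled, then $\ip\psi g=\ip\psi z$. Indeed, a gap $G$
contributes $-\int_G\psi'z'$ to $\ip\psi{z-g}$. Here $\psi'$ is constant, and either
$\psi'=0$ or $z$ vanishes at both ends of $G$.
\end{itemize}
Filling the sign of $g''$ and using (B) gives $|g''|\le|z''|$. By induction,
\begin{equation}\label{eq:tv}
|z''|\le2\sum_p\mu_p(z).
\end{equation}

The next lemma shows the origin of the number $5$.

\begin{lemma}\label{lem:five}
Let $S_0=\{0,1\}$. Let $S_{t+1}$ consist of $S_t$ and the endpoints of all neighbors
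of its points, over all neurons of $f$. If $|\psi|\le5^t$ on $S_t$ for every $t$,
then $|\ip\psi f|\le2\|f\|_*$.
\end{lemma}

\begin{proof}
The bound holds for affine functions, and the hypothesis is symmetric under
$\psi\mapsto-\psi$. By induction over the neurons, it suffices to find, for each
$g=\sigma(z)$, a function $\tilde\psi$ with $\ip\psi g\le\ip{\tilde\psi}z$ and
$|\tilde\psi|\le3\cdot5^t$ on every $S_t$.

For a bump $J$, let $s$ be the least index such that $J$ is a neighbor of a point of
$S_s$. Put $\tilde\psi=\psi-2\cdot5^s$ on $J$, except at its endpoints in $(0,1)$,
where we put $\tilde\psi=3\cdot5^s$. These endpoints lie in $S_{s+1}$, so the
exception only raises the value. If there is no such $s$, keep $\tilde\psi=\psi$ on
$J$. Then fill. Facts (A) and (B) give the inequality. The neighbors of a point of
$S_t$ have $s\le t$, which gives the bound on $\tilde\psi$.
\end{proof}

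\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
There is a parallelepiped in $\Omega$, made of parallel segments parametrized by
$[0,1]$, along which the second derivative of $f^*$ has a fixed sign and size at
least $c_0>0$. Restrict the network to one segment. This at most doubles its norm.

Let $k\ge1$ be the least integer with $5^k\ge32Q/c_0$, and let
$\nu=|S_{k-1}|\le2(4N+1)^{k-1}$. Divide $[0,1]$ into $2\nu$ equal intervals. Put
$\psi(x)=\sin^2(2\pi\nu x)$ on those whose interior misses $S_{k-1}$, and $\psi=0$
elsewhere. Then $\int\psi\ge1/4$, and Lemma~\ref{lem:five} applies to $5^k\psi$.
Integrating by parts twice,
\[
\frac{c_0}4\le\Big|\int\psi\,(f^*)''\Big|
\le4\cdot5^{-k}Q+8\pi^2\nu^2\|f-f^*\|_{L^1}.
\]
The first term on the right is at most $c_0/8$, and $k-1\le\log_5(1+32Q/c_0)$.
Integrating over the segments finishes the proof.
\end{proof}

\subsection{The sharp lower bound}

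To get the exact constant, we replace the bounds $5^t$ by prices and impose them only
locally. Fix $T\ge1$, an integer $P\ge1$ and a finite set $S_0\supset\{0,1\}$ in
$[0,1]$. Let $\omega\ge2$ be an integer, and put
\[
\nu_{t,r}=\omega^{tP+r}N^{t-1}\qquad(t\ge1,\ 0\le r\le P).
\]
Implied constants may depend on $T$, $P$ and $S_0$, but not on $N$, $\omega$ or the
network.

Rank the bumps of each neuron $g$ by their mass $|(g\one_J)''|$. These masses sum to
$|g''|$. For $t=1,\dots,T$ in turn, let $\cH_{t,r}(g)$ consist of the $\nu_{t,r+1}$
heaviest bumps and all neighbors of points of $S_{t-1}$. Then let $S_t$ consist of
$S_{t-1}$ and the endpoints of the bumps in $\cH_{t,P-1}(g)$, over all neurons $g$.
Finally put $S_{T+1}=[0,1]$. By induction, $|S_t|=O(\nu_{t+1,0})$ for $t\le T$.

For fixed $r<P$ the families $\cH_{t,r}(g)$ increase with $t$. The \emph{level} of a
bump is the number of indices $t\le T$ for which it is not in $\cH_{t,r}(g)$. The
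definitions give four properties:
\begin{itemize}
\item a bump of level $t$ has its endpoints in $S_{t+1}$;
\item the neighbors of a point of $S_t$ have level at most $t$;
\item for $1\le t\le T$, there are $O(\nu_{t,r+1})$ bumps of level less than $t$;
\item a bump of level $t\ge1$ has mass at most $|g''|/\nu_{t,r+1}$.
\end{itemize}

Let $H$ be a large constant depending only on $T$. Let $\Psi_r$ be the class of
functions $\psi$ with the following properties.
\begin{itemize}
\item[(i)] $|\psi|\le H$ everywhere.
\item[(ii)] $|\psi(0)-\psi(1)|\le1$, and $|\psi(x)-\psi(e)|\le3$ for $x\in S_1$ and
$e\in\{0,1\}$.
\item[(iii)] Each component of $[0,1]\setminus S_0$ has a price $v=(a,b,c)$ and, for
each $t\le T$, a partition into $O(\nu_{t,r})$ intervals or points. On each piece
there is an affine $\ell$ with
\begin{equation}\label{eq:local}
\psi-\ell\in[-a_t,0]\ \text{ on }S_t,\qquad
\psi-\ell\in[-a_t-c_t,\,b_t]\ \text{ on }S_{t+1}.
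\end{equation}
\end{itemize}
The implied constants in (iii) are fixed successively for $r=0,\dots,P$. The class
$\Psi_r$ is closed under negation: exchange $b$ and $c$, and replace $\ell$ by
$a_t-\ell$.

\begin{lemma}\label{lem:pull}
For $r<P$, $\psi\in\Psi_r$ and a neuron $g=\sigma(z)$, there is
$\tilde\psi\in3\Psi_{r+1}$ such that
\[
\ip\psi g\le\ip{\tilde\psi}z+O(\omega^{-1})\,|g''| .
\]
\end{lemma}

\begin{proof}
On each component of $[0,1]\setminus S_0$, take $v'\in3\mathcal V$ from
Lemma~\ref{lem:dual}, and set $u_1=9$ and $u_{t+1}=u_t+b'_t$. A run of consecutive
bumps of positive level, together with the gaps between them, lies in one component.
Define $\tilde\psi$ on each bump $J$ as follows, and then fill.
\begin{enumerate}
\item Let $J$ have level $0$. If $J\subset(0,1)$, subtract from $\psi$ its chord over
$J$. Otherwise subtract $\psi(e)$ for some $e\in J\cap\{0,1\}$.
\item Let $J$ have level $t\ge1$ and lie in one piece of the $t$-th partition, with
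affine function $\ell$. Put $\tilde\psi=\psi-\ell-b_t+u_t$ in the interior of $J$,
and $\tilde\psi=u_t$ at its endpoints.
\item On every other bump of level $t\ge1$, put $\tilde\psi=u_t$.
\end{enumerate}
In case 2 the endpoints lie in $S_{t+1}$, so their values have only been raised. By
(A), the pairing does not decrease in cases 1 and 2. For each $t$, case 3 concerns
$O(\nu_{t,r})$ bumps, whose total mass is $O(\omega^{-1})|g''|$. The stated
inequality now follows from (i) and (B). It remains to check (i)--(iii) for
$\tilde\psi/3$.

\emph{Property (i).} In case 2, $|\psi-\ell|\le a_t+b_t+c_t$ at both endpoints of
$J$, so $|\ell|\le H+a_t+b_t+c_t$ on $J$. As $\mathcal V$ is compact, in all cases
$|\tilde\psi|\le2H+C(T)$. This is at most $3H$ if $H$ is large.

\emph{Property (ii).} By (R1), $a_1+b_1\le a'_1\le18$. So $|\tilde\psi|\le9$ at the
endpoints of level-$1$ bumps and at the points of $S_1$ in them. On level-$0$ bumps
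the corresponding bound is $6$. Hence $|\tilde\psi|\le9$ on $S_1$. The first and last
bumps have level $0$, so $\tilde\psi(0)=\tilde\psi(1)=0$ unless there is only one
bump and it meets $\{0,1\}$. In that case one of these two values is zero and
$|\tilde\psi|\le3$ on $S_1$. Either way (ii) holds for $\tilde\psi/3$.

\emph{Property (iii).} Fix $t$. We verify~\eqref{eq:local} for $\tilde\psi$ and $v'$.
By~\eqref{eq:step}, on each old piece,
\begin{equation}\label{eq:shifted}
\psi-\ell-b_t\in[-a'_t,0]\ \text{ on }S_t,\qquad
\psi-\ell-b_t\in[-a'_t-c'_t,\,0]\ \text{ on }S_{t+1}.
\end{equation}
Consider first the bumps of level less than $t$. Make their endpoints and their
adjacent gaps separate pieces. On these $\tilde\psi$ is affine, so there is nothing to
check. In the interior of such a bump, $\tilde\psi$ is constant or differs from $\psi$
by an affine function, so the old partition works by~\eqref{eq:shifted}.

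The remaining pieces are the maximal runs of bumps of level at least $t$. On these we
use the constant function $u_t$. A point of $S_t$ in a run has only neighbors of level
$t$, so $\tilde\psi-u_t\in[-a'_t,0]$ there. A point of $S_{t+1}$ has neighbors of
level $t$ or $t+1$. At such a point, $\tilde\psi-u_t$ lies in
\[
[-a'_t-c'_t,\,0],\qquad [b'_t-a'_{t+1},\,b'_t],\qquad\text{or}\qquad[0,b'_t],
\]
according as the point is in a bump of level $t$, in a bump of level $t+1$, or in a
gap. By~\eqref{eq:consistent}, all three intervals lie in $[-a'_t-c'_t,b'_t]$. The
total number of pieces is $O(\nu_{t,r+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The substitution $\hat u(y)=y\,u(1/y-1)$ commutes with $\sigma$ and sends $ax+b$ to
an affine function of slope $b-a$. Hence $\|\hat f_N\|_*\le\|f_N\|_\uP$. Also
$\int|\hat u''|\,dy=\int(1+x)|u''|\,dx$ over corresponding intervals. After this
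substitution and an affine rescaling, it suffices to prove
\[
\liminf\|f_N\|_*\ge\Lambda_k\int_0^1|(f^*)''|\,dx
\]
when the error hypothesis holds on $[0,1]$. We may assume that $\|f_N\|_*$ is bounded.

By induction on $j$, if $\psi\in\Psi_r$ and $r+j\le P$, then every expression $z$ in
the network satisfies
\[
\ip\psi z\le\sum_{p<j}3^p\mu_p(z)+2H\,3^j\sum_{p\ge j}\mu_p(z)+O(\omega^{-1})\|z\|_* .
\]
The case $j=0$ follows from (i) and~\eqref{eq:tv}. The inductive step uses (ii) for
the affine term, and Lemma~\ref{lem:pull} with $\pm\psi$ for each neuron. Now take
$r=0$ and average over $j=1,\dots,P$. Since $\sum_{j\le p}3^j\le\frac32\,3^p$,
\begin{equation}\label{eq:pair}
\ip\psi{f_N}\le\big(1+3H/P+O(\omega^{-1})\big)\|f_N\|_*\qquad(\psi\in\Psi_0).
\end{equation}

Let $k\ge2$ and $T=k-1$. By Lemma~\ref{lem:dual} there is a price with
$3+\sum_t(a_t+b_t)=\Lambda_k$. Given $\delta>0$, choose $S_0$ and a function
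$\epsilon$ with values $\pm1$, constant on each component of $[0,1]\setminus S_0$,
such that $\int\epsilon\,(f^*)''\ge\int|(f^*)''|-\delta$. Define
\[
\zeta_t(x)=\min\big\{1,\ |S_t|\dist(x,S_t)/\delta\big\},\qquad
\psi=\epsilon\Big(3\zeta_0+\sum_{t=1}^T(a_t+b_t)\zeta_t\Big).
\]
Then $\psi\in\Psi_0$. Properties (i) and (ii) are clear once $H\ge\Lambda_k$. For
(iii) with $\epsilon=1$, the terms of index less than $t$ form a piecewise affine
function with $O(|S_{t-1}|)=O(\nu_{t,0})$ pieces. Take $\ell$ to be this function plus
$a_t$. Then $\psi-\ell$ equals $-a_t$ on $S_t$ and lies in $[-a_t,b_t]$ on $S_{t+1}$.
The case $\epsilon=-1$ follows by negation.

The function $\psi$ vanishes at $0$ and $1$, and its Lipschitz constant is
$O(\omega^{kP}N^{k-1}/\delta)$. Let $e=f_N-f^*$. The variation of $e'$ is bounded,
by~\eqref{eq:tv}. The standard interpolation inequality
\[
\|e'\|_{L^1}\le C\Big(\|e\|_{L^1}+\sqrt{\|e\|_{L^1}\operatorname{Var}(e')}\Big)
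\]
therefore gives $\|e'\|_{L^1}=o(N^{-(k-1)})$. If $\omega\to\infty$ slowly enough with
$N$, then
\[
\ip\psi{f_N}=-\int\psi'f_N'=\int\psi\,(f^*)''+o(1).
\]
Moreover $\psi=\Lambda_k\epsilon$ outside a set of measure at most $2k\delta$. Insert
this into~\eqref{eq:pair}, let $N\to\infty$, and then let $P\to\infty$ and
$\delta\to0$. For $k=1$, use the same argument with $T=1$ and the zero price. Then
$\psi=3\epsilon\zeta_0$ does not depend on $N$.
\end{proof}

\subsection{Thresholds and a priori estimates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:values} and~\ref{thm:upper} give~\eqref{eq:values} and part 1.

For part 2, suppose that networks of norm at most $Q$ have $L^1$ error $o(N^{-2k})$
along a sequence. Take the segments from the proof of Theorem~\ref{thm:uniform}. By
Fubini's theorem, along a subsequence the error is $o(N^{-2k})$ on almost every
segment. On one such segment, Theorem~\ref{thm:lower} with $k+1$ gives
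$2Q\ge\Lambda_{k+1}c_0$.

For part 3, apply Theorem~\ref{thm:lower} directly with $I=[0,1]$. Taylor's formula
$f^*(x)=\int_0^1\sigma(x-u)(f^*)''(u)\,du$ gives
$\|f^*\|_\cB\le\int_0^1(1+u)|(f^*)''|\,du$. Theorems~\ref{thm:upper}
and~\ref{thm:lower} with $k=1$ give the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apriori}]
By \cite[Theorems 2.10 and 4.3]{EMW}, for any fixed $\tilde\theta$ with the same
architecture, with probability at least $1-\delta$,
\[
\cL(\hat\theta)\le\cL(\tilde\theta)
+(\|\tilde\theta\|_\uP+1)\frac{(4+\lambda)\chi+2}{\sqrt n}
+4\sqrt{\frac{2\log(14/\delta)}n}.
\]
For any $\eta\in(0,1)$, Theorem~\ref{thm:upper} supplies $\tilde\theta$ with norm at
most $\Lambda_k\|f^*\|_\cB+\eta$ and uniform squared error
$O(n^{-4k\tau})=o(n^{-1/2})$. This proves~\eqref{eq:apriori}. Comparing the objective
values of $\hat\theta$ and $\tilde\theta$ also gives
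$\limsup\|\hat\theta\|_\uP\le\Lambda_k\|f^*\|_\cB$, uniformly over samples.

Under the additional assumptions, let $I\subset(0,1)$ be a closed interval. The
network is bounded, and on $I$ the target stays away from $0$ and $1$. So on $I$ the
error is at most a constant times the truncated error. On the
event~\eqref{eq:apriori}, the $L^1(I)$ error is therefore
$O(n^{-1/4})=o(L^{-2(k-1)})$. Theorem~\ref{thm:lower} applies to every sequence of
outcomes in these events. Since $I$ and $\delta$ are arbitrary, the norm converges in
probability as claimed.
\end{proof}

\section{Comparison with existing approximation bounds}\label{sec:compare}

Table~\ref{tab} summarizes the closest results. The known lower bounds for a fixed
smooth function restrict the depth~\cite{Yar,SS,PV}. They rest on Telgarsky's count of
linear pieces~\cite{Tel}. This count does not give Theorem~\ref{thm:main}, because a
network of small norm can still have exponentially many pieces. Discarding long paths
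does not help either. Making their mass smaller than $\varepsilon$ leaves a depth of
about $\log_3(Q/\varepsilon)$, at which those bounds say nothing. Our results show
that, for the order of convergence, the effective depth discussed in~\cite{EMW,Veit}
is about $\log_5Q$, whatever the accuracy.

\begin{table}[ht]
\centering\small
\caption{Order of convergence in the number of neurons}\label{tab}
\begin{tabular}{llll}
\toprule
Source & Target & Constraint & Order\\
\midrule
\cite{EMW} & Barron & bounded weighted path norm & at least $1/2$\\
\cite{SX} & Barron & shallow, bounded norm & $1/2+3/(2d)$ in the worst case\\
\cite{JWY} & $x^2$ & shallow, bounded norm & $2$\\
\cite{Yar,SS,PV} & smooth, non-affine & $k$ hidden layers & at most $2k$\\
\cite{Yar} & $x^2$ & none & exponential convergence\\
Theorem~\ref{thm:main} & smooth, non-affine & $\|\theta\|_\uP\le Q$, any depth
& $2\log_5Q-\log_5\log Q+O(1)$\\
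\bottomrule
\end{tabular}
\end{table}

The nearest precedent for our question is a remark of Jiao, Wang and
Yang~\cite[Section 3]{JWY}. Working with a product of layer norms, they contrast their
second-order approximation of $x^2$, which has bounded norm, with Yarotsky's, for which
their norm bound grows exponentially in the depth. Their lower bounds concern the worst
case over a H\"older ball and do not address this trade-off.

Nakhleh and Nowak~\cite{NN} show that in one dimension, with unlimited width, depth
enlarges the path norm ball by at most a constant factor. Inequality~\eqref{eq:tv} is a
form of this fact; see also Savar\'e~\cite{Sav} on second derivatives of positive
parts. Theorem~\ref{thm:main} measures what depth gains once neurons are counted as
well.

The construction uses three earlier ideas. Writing a parabola as a telescoping sum over
finer and finer grids is due to Yarotsky~\cite{Yar}, and Lu, Shen, Yang and
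Zhang~\cite{LSYZ} adapted it to wide layers. Letting one ReLU act on many separated hat
functions appears in Daubechies et al.~\cite{DDFHP}. The clipped product of bounded norm
in the appendix follows~\cite{Yar,JWY}. The additional ingredient here is that the
kinks left behind by one layer are kept apart and refined by later layers. This produces
the binomial law~\eqref{eq:binomial}.

\section{Conclusion}\label{sec:conclusion}

A bounded weighted path norm is compatible with every algebraic order of convergence for
smooth targets, but each fixed bound allows only a finite order. Asymptotically, two
further orders cost a factor of $5$. In one dimension the order changes only at
universal multiples of the Barron norm, and the regularized estimator of a small network
converges in norm size to one of these multiples.

Two questions remain. For $k\ge6$ we have characterized $\Lambda_k$ exactly as the value
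of a convex problem, but have evaluated it only up to an absolute constant factor. Also,
our lower bounds hold for every skip width $D$, while the construction lets $D$ grow. We
do not know the thresholds for the narrow skip connections used in the comparison network
of~\cite{EMW}.

\appendix
\section{Remaining details for Theorem~\ref{thm:upper}}\label{app}

We first derive a rough bound from~\eqref{eq:ridge}. We then use it to absorb the
remainders in two approximation steps.

\subsection{A rough bound}

\begin{lemma}\label{lem:rough}
For all $k,d$ there are $s,C$ such that $Q_k(f)\le C\|f\|_{C^s(\Omega)}$.
\end{lemma}

\begin{proof}
Put $k'=k(d+2)$ and $s=d+2k'$. Let $\varphi(t)=\int_0^1\sigma(t-u)\,du$. On $[-1,1]$
we have $t^2=2\varphi(t)+2\varphi(-t)$ and
$xy=(\frac{x+y}2)^2-(\frac{x-y}2)^2$. Use the order-$2k'$ networks for $\varphi$, which
are accurate on all of $\R$, and clip the output to $[-1,1]$. This approximates the
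product on $[-1,1]^2$ with $O(M)$ neurons, error $O(M^{-2k'})$ and norm at most some
$C_0\ge1$.

Iterating, we approximate $t^j$ with norm at most $C_0^j$ and error $O(jM^{-2k'})$. The
Taylor polynomial of degree $M$ then gives $\cos\pi t$ on $[0,1]$ with $O(M^2)$
neurons, error $O(M^{-2k'})$ and norm at most $e^{\pi C_0}$.

Extend $f$ to a $2$-periodic function with comparable $C^s$ norm, so that
\[
f(x)=\sum_{j\in\mathbb Z^d}a_j\cos\big(\pi\dist(j\cdot x+b_j,2\mathbb Z)\big),\qquad
|a_j|\le C\|f\|_{C^s}(1+|j|)^{-s},\quad b_j\in[0,2].
\]
On $\Omega$, the distance function here is a shallow network with $O(1+|j|)$ neurons
and norm $O((1+|j|)^2)$. Keep the terms with $|j|\le M$ and substitute these networks
into the one for the cosine. The result has $N=O(M^{d+2})$ neurons, norm
$O(\|f\|_{C^s})$ and error $O(M^{-2k'})=O(N^{-2k})$.
\end{proof}

\subsection{Smooth ridge functions}

We claim that, for $\rho\in C^\infty[a,b]$ and $\|w\|_1=1$,
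\begin{equation}\label{eq:smoothridge}
Q_k\Big(\int_a^b\sigma(w\cdot x-u)\rho(u)\,du\Big)
\le\Lambda_k\int_a^b(1+|u|)|\rho(u)|\,du .
\end{equation}
Divide $[a,b]$ into intervals $[u_i,u_i+h]$, and replace $\rho$ by $\rho(u_i)$ on each.
By~\eqref{eq:ridge}, the resulting function has $Q_k$ at most the right side
of~\eqref{eq:smoothridge} plus $O(h)$. The remainder is $\sum_ih^2R_i(t_i)$, where
$t_i=(w\cdot x-u_i)/h$ and
\[
R_i(t)=\int_0^1\sigma(t-u)\big(\rho(u_i+hu)-\rho(u_i)\big)\,du
=R_i\big(\sigma(t)-\sigma(t-1)\big)+R_i'(1)\,\sigma(t-1).
\]
We have $\|R_i\|_{C^s[0,1]}=O(h)$ and $\|t_i\|=O(1/h)$. By Lemma~\ref{lem:rough} with
$d=1$ and substitution, each term of the remainder has $Q_k=O(h^2)$. There are $O(1/h)$
terms, so letting $h\to0$ proves~\eqref{eq:smoothridge}.

\subsection{General smooth functions}

Let $f\in C^\infty(\Omega)$ and $f=\int\sigma(\ell)\,d\mu(\ell)$ with $\|\ell\|=1$. Let
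$Y$ have a smooth density compactly supported in the interior of $\Omega$. For
$0<\eta<1$ put
\[
f_\eta(x)=\E f\big((1-\eta)x+\eta Y\big)=\int\phi_\ell(x)\,d\mu(\ell),\qquad
\phi_\ell(x)=\E\,\sigma\big(\ell((1-\eta)x+\eta Y)\big).
\]
Write $\ell(x)=w\cdot x+b$. If $w=0$, then $\phi_\ell$ is a constant of size at most
$1$. Otherwise $w\cdot Y$ has a smooth compactly supported density,
and~\eqref{eq:smoothridge} gives
\[
Q_k(\phi_\ell)\le\Lambda_k\big((1-\eta)\|w\|_1+\E|b+\eta\,w\cdot Y|\big)\le\Lambda_k .
\]
The map $\ell\mapsto\phi_\ell$ is continuous into $C^s(\Omega)$, because derivatives in
$x$ can be moved onto the density of $Y$. Hence $f_\eta$ is a $C^s$ limit of finite sums
$\sum_ic_i\phi_{\ell_i}$ with $\sum_i|c_i|\le|\mu|$. Also $f_\eta\to f$ in $C^s(\Omega)$
as $\eta\to0$. By Lemma~\ref{lem:rough} and subadditivity, $Q_k$ is continuous on
$C^s(\Omega)$. Therefore $Q_k(f)\le\Lambda_k|\mu|$, and taking the infimum over $\mu$
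completes the proof of Theorem~\ref{thm:upper}.

\end{document}
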